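# Asymptotically optimal region prediction with independent errors for hidden Markov sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the examples are i.i.d., a randomised Transductive Confidence Machine errs independently at different trials with a prescribed probability δ, and it can do so while making asymptotically as few uncertain predictions as possible. We solve the corresponding problem for hidden Markov sources with at most $k$ states. The number $k$ is known. The transition probabilities, the emission distributions and the initial state are arbitrary, and the states are never revealed. For $k\ge2$ this model admits no reduction of the data by sufficiency.

For a finite label space, a Borel object space and a fixed δ, we construct one randomised predictor whose errors are exactly independent, each with probability δ, under every such source. Among predictors with this property, it has the smallest long-run frequency of uncertain predictions under every source that is stationary, irreducible and aperiodic. If the source has full rank $k$, the optimum equals that of a predictor which knows the source but must keep its errors independent of each other *and of the future examples*. Otherwise no valid predictor does better than one that ignores the data. The condition on the future disappears if validity is required only for stationary sources, over a long finite horizon, and performance is measured under one given irreducible aperiodic source of full rank.

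## 1 Region predictors and hidden Markov sources

We use the on-line protocol of Vovk [17]. The examples $z_n=(x_n,y_n)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$, where $\mathbf X$ is a standard Borel space and $2\le|\mathbf Y|<\infty$. At trial $n$ a *predictor* sees $z_1,\dots,z_{n-1},x_n$ and announces a set $\Gamma_n\subseteq\mathbf Y$. It is measurable and may use random numbers that are independent of the data. We set

$$\mathrm{err}_n:=1\{y_n\notin\Gamma_n\},\qquad \mathrm{unc}_n:=1\{|\Gamma_n|>1\},\qquad \mathrm{Unc}_n:=\sum_{i\le n}\mathrm{unc}_i .$$

A significance level $\delta\in(0,1)$ is fixed throughout. Superscripts denote initial segments, as in $z^n=(z_1,\dots,z_n)$.

A *source with $k$ states* is a pair $(p,A)$. The row vector $p$ is the distribution of a hidden state $s_0\in\{1,\dots,k\}$, and $A$ is a $k\times k$ matrix of measures on $\mathbf Z$. Given the past and $s_{n-1}=i$, the probability that $z_n\in E$ and $s_n=j$ is $A_{ij}(E)$. The matrix $T:=A(\mathbf Z)$ is stochastic: $T\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the column of ones. The case $k=1$ is the i.i.d. model. In the usual hidden Markov model, $z_n$ is drawn from a distribution $\nu_{s_n}$, so that $A_{ij}=T_{ij}\nu_j$.

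A predictor is *valid under* a source if $\mathrm{err}_1,\mathrm{err}_2,\dots$ are independent and each equals 1 with probability δ. It is *$k$-valid* if it is valid under every source with at most $k$ states.

A *blind* predictor ignores the data and, afresh at each trial, includes each label with probability $1-\delta$. It is always valid. The best blind predictor is uncertain with probability

$$\mathbf B(\delta):=\Bigl(1-\frac{\delta|\mathbf Y|}{|\mathbf Y|-1}\Bigr)^+$$

(see Lemma 2). For two labels and $\delta=5\%$ this is 90%.

The case $k=1$ is well understood. The randomised Transductive Confidence Machine (TCM) is 1-valid [18]. It can be made asymptotically optimal under a given distribution [17], and even under all distributions at once [19]. Its validity extends to on-line compression models, such as observed Markov chains, by conditioning on a sufficient summary of the data [20].

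For $k\ge2$ there is no such summary. To see this, let $\mathbf Z$ be finite. Consider a source that stays in its first state with probability $a$, emits a fixed $z^*$ when it moves to an absorbing second state, and otherwise emits uniformly. The probability of $z^n$ is

$$|\mathbf Z|^{-n}\Bigl(a^n+(1-a)|\mathbf Z|\sum_{t:\,z_t=z^*}a^{t-1}\Bigr).$$

Different sequences give non-proportional functions of $(a,z^*)$. Hence the minimal sufficient statistic is the whole sequence.

The exact conformal methods for hidden Markov models in [5, 12] use calibration data in which the states are visible. The results for general time series in [2, 4] bound the error probability at a single trial, up to a term that depends on the strength of the dependence. Adaptive conformal inference [7] controls the long-run frequency of errors but not their joint distribution. None of these gives $k$-validity, and it is not evident that a $k$-valid predictor can improve on $\mathbf B(\delta)$ at all.

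## 2 What validity entails

A source is *stationary* if $pT=p$, and we then write $\pi$ for $p$. We call it *mixing* if it is stationary and $T$ is irreducible and aperiodic. It has *full rank* if it has exactly $k$ states and each of the families

$$pA(E_1)\cdots A(E_j),\qquad A(E_1)\cdots A(E_j)\mathbf 1\qquad(j\ge0,\ E_i\subseteq\mathbf Z\text{ measurable})$$

spans $\mathbb R^k$. For example, a mixing hidden Markov model has full rank if $T$ is invertible and $\nu_1,\dots,\nu_k$ are linearly independent.

Let $P$ be a stationary source. A predictor for $N$ trials is *detached under $P$* if it is valid under $P$ and, for each $n\le N$, the vector $\mathrm{err}^n$ is independent of $(z_{n+1},z_{n+2},\dots)$. Such a predictor may be designed for $P$, and nothing is required of it under other sources. Set

$$\mathbf S^*(\delta):=\inf\frac{\mathbb E_P\,\mathrm{Unc}_N}{N},$$

where the infimum is over all $N$ and all detached predictors for $N$ trials. The *$k$-success curve* of $P$ is

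$$\mathbf S_k(\delta):=\begin{cases}\mathbf S^*(\delta)&\text{if $P$ has full rank,}\\ \mathbf B(\delta)&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let a predictor be $k$-valid, and let $P$ be a source with at most $k$ states. Under $P$:*

1. *For each $n$, $\mathrm{err}^n$ is independent of $(s_0,s_n,z_{n+1},z_{n+2},\dots)$.*
2. *If $P$ does not have full rank, each label belongs to each $\Gamma_n$ with probability $1-\delta$.*
3. *If $P$ is stationary, $\mathbb E\,\mathrm{Unc}_N\ge N\,\mathbf S_k(\delta)$ for all $N$.*

By part 1, a $k$-valid predictor has error probability exactly δ conditionally on the current state, which it never sees. By part 2, a superfluous state in the model destroys efficiency. By part 3 and Fatou's lemma, a $k$-valid predictor cannot satisfy $\limsup_n\mathrm{Unc}_n/n\le\beta$ almost surely with $\beta<\mathbf S_k(\delta)$. In the terminology of [17], $\mathbf S_k(\delta)$ bounds its performance curve at δ from below.

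## 3 An asymptotically optimal predictor

Our main result is that this bound is attained, and that no knowledge of the source is needed.

**Theorem 2** *For each $k$ and δ there is a $k$-valid predictor such that, under every mixing source with at most $k$ states,*

$$\lim_{n\to\infty}\frac{\mathrm{Unc}_n}{n}=\mathbf S_k(\delta)\qquad a.s.$$

Once the objects are quantised and a horizon is fixed, $k$-validity becomes a finite system of linear equations. Our predictor enumerates solutions of these systems and follows the one that has recently performed best. The difficulty is to show that good solutions exist. We do this in three steps.

1. Polynomial identities of $k\times k$ matrices give statistics whose distribution depends on the source but which carry no information about its current state.
2. We use these statistics to cut the data into exactly independent blocks, to which a conformal-type argument applies. The cutting needs negative probabilities, but their total mass is exponentially small.
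3. The validity constraints on each error pattern span a space of only polynomial dimension. This allows us to remove the negative probabilities at negligible cost.

In general $\mathbf S^*$ involves an infimum over horizons, but one-step rules bound it on both sides. Call a randomised rule $\Gamma=\Gamma(s_0,x_1)$ *balanced* if $P(y_1\notin\Gamma\mid s_1=j)=\delta$ for all $j$.

**Proposition 1** *Let $P$ be mixing and of full rank. Then $\mathbf S^*(\delta)$ is at least the infimum of $P(|\Gamma|>1)$ over balanced rules, with equality if $s_n$ is a function of $z_n$. It is at most the infimum over balanced rules that ignore $s_0$.*

For $k=1$ the bounds coincide and give the success curve of [17]. Theorem 2 therefore recovers, at each fixed significance level, the optimal frequency attained in [17, 19]. Here are two examples with $k=2$, $\mathbf Y=\{0,1\}$ and $\delta=5\%$.

*Hidden regimes.* Let $T$ be invertible, irreducible and aperiodic. An object consists of a fair bit $v$ and a signal that equals $s_n\in\{1,2\}$ with probability $3/4$. The label is $v$, flipped with probability 1% in state 1 and 3% in state 2. These choices are independent given $s_n$. On signal $o$, output $\emptyset$ with probability $t_o$ and $\{v\}$ otherwise. This rule is balanced if

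$$0.99\,\bigl(1-\tfrac34t_1-\tfrac14t_2\bigr)=0.97\,\bigl(1-\tfrac14t_1-\tfrac34t_2\bigr)=0.95,$$

which gives $t_1\approx0.050$ and $t_2\approx0.011$. So the predictor of Theorem 2 makes $o(n)$ uncertain predictions, against $0.9n$ for the best blind predictor.

*A costly case.* Let there be no objects, and let the labels form a stationary Markov chain with $T_{01}=0.04$ and $T_{11}=0.05$. A balanced rule omits the label $y$ with probability at most $\delta\pi_y/\min_iT_{iy}=\delta/0.99$. Hence $\mathbf S_2(\delta)>0.89$. Yet a predictor that has to be valid only under this chain need never be uncertain after the first trial. It outputs $\{0\}$, replaced by $\emptyset$ with probability $1/96$ when the previous label is 0. In contrast to the i.i.d. case, validity under the whole model can thus be expensive.

## 4 Stationary sources

For sources of full rank, the cost just described comes from the unknown initial state. Define

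$$\mathbf S^\circ(\delta):=\liminf_{N\to\infty}\ \inf\frac{\mathbb E_P\,\mathrm{Unc}_N}{N},$$

where the infimum is over the predictors for $N$ trials that are valid under $P$, with no other requirement.

**Theorem 3** *Let $P$ be a mixing source of full rank and let $\epsilon>0$. For every sufficiently large $N$ there is a predictor for $N$ trials, depending on $P$ and $N$, that is valid under every stationary source with at most $k$ states and satisfies $\mathbb E_P\,\mathrm{Unc}_N\le(\mathbf S^\circ(\delta)+\epsilon)N$.*

This is a finite-horizon analogue of the main theorem of [17]. A predictor designed for $P$ can be made valid under the whole stationary model at no asymptotic cost.

## 5 Conclusion

Exactly independent errors and optimal efficiency can be combined in a model that has neither exchangeability nor a nontrivial sufficient statistic. For mixing hidden Markov sources of full rank, the only asymptotic price of not knowing the source is that the errors must be independent of the future. Several questions remain.

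- Our construction is an existence proof with very large constants. Rates of convergence and efficient algorithms are open.
- We optimise at one significance level. The predictor extends to a nested family that is valid at all levels: with a fresh uniform $\tau$, give the p-value $\delta\tau$ to excluded labels and $\delta+(1-\delta)\tau$ to included ones. We do not know when one nested family can be optimal at all levels.
- We do not know whether Theorem 3 has an almost sure version for an infinite horizon.

## Appendix: Proofs

For a binary word $e$, let $w(e)$ be its probability when the letters are independent and equal 1 with probability δ. For a bounded measurable $f$ on $\mathbf Z^n$ and a $k\times k$ matrix $A$ of finite signed measures, put

$$A[f]:=\int f(z^n)\,A(dz_1)\cdots A(dz_n).$$

For a source, $A[f]_{ij}=\mathbb E\bigl(f(z^n)1\{s_n=j\}\mid s_0=i\bigr)$. Over a finite alphabet we write $A_u:=A(\{u_1\})\cdots A(\{u_n\})$ for a word $u$, so that $A[f]=\sum_uf(u)A_u$.

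### Proof of Theorem 1 and Proposition 1

The following lemma is closely related to the completeness of the transition counts of a Markov chain with a fixed initial state [6, 14].

**Lemma 1** *Suppose that $A[f]\mathbf 1=0$ for every $k$-state source whose $T$ has positive entries, or that $\pi A[f]=0$ for every stationary $k$-state source whose $T$ has positive entries. Then $A[f]=0$ for every $k\times k$ matrix $A$ of finite signed measures.*

**Proof** Fix probability measures $\nu_{ij}$. For a real matrix $X$, let $F(X)$ be $A[f]$ with $A_{ij}=X_{ij}\nu_{ij}$. Then $F$ is a homogeneous polynomial map of degree $n$, and $F(VXV^{-1})=VF(X)V^{-1}$ for invertible diagonal $V$.

Let $X$ have positive entries, Perron eigenvalue $\lambda$ and right Perron vector $v$, and put $V=\mathrm{diag}(v)$. The matrix $T=\lambda^{-1}V^{-1}XV$ is positive and stochastic, and $F(X)=\lambda^nVF(T)V^{-1}$. Under the first hypothesis, $F(X)v=0$. Under the second, $\pi V^{-1}F(X)=0$, and $\pi V^{-1}$ is a left Perron vector of $X$.

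Consider the first case. For $(U,\Lambda)$ near a diagonalisation of the all-ones matrix with $\Lambda_{11}=k$, the matrix $U\Lambda U^{-1}$ is positive and the first column of $U$ spans its Perron eigenspace. So $F(U\Lambda U^{-1})$ annihilates that column. This identity is rational in $(U,\Lambda)$ and holds on an open set. It therefore holds for all invertible $U$ and diagonal $\Lambda$.

Permuting the columns of $U$ together with the entries of $\Lambda$ shows that every column of $U$ is annihilated. Thus $F$ vanishes on all matrices with distinct real eigenvalues, and hence identically. The second case is the same, with the rows of $U^{-1}$ in place of the columns of $U$.

This proves the claim for nonnegative measures. For $A=A^+-A^-$, the polynomial $t\mapsto(A^++tA^-)[f]$ vanishes for $t\ge0$, and so also at $t=-1$. ∎

**Proof of Theorem 1** Let $K_n(e^n\mid z^n)$ be the probability, over the random numbers, that $\mathrm{err}^n=e^n$ on the data $z^n$. Validity from every initial state gives $A[K_n(e^n\mid\cdot)-w(e^n)]\mathbf 1=0$. By Lemma 1,

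$$A[K_n(e^n\mid\cdot)]=w(e^n)\,T^n.\tag{1}$$

So $\mathrm{err}^n$ is independent of $(s_0,s_n)$. Given $s_n$, the future examples are independent of the past, and part 1 follows. A source with fewer than $k$ states is covered by adding unreachable states.

Suppose $P$ does not have full rank. Then

$$P(dz^n)=aA'(dz_1)\cdots A'(dz_n)b$$

for a row $a$, a column $b$ and a matrix $A'$ of signed measures of order $k-1$. To obtain this representation, restrict $A$ to the proper invariant subspace spanned by the rows or the columns in the definition of full rank, and pad with zeros if necessary.

Let $f(z^n)$ be the probability of $\mathrm{err}_n=1$ on $z^n$, minus δ. By Lemma 1, $A[f]=0$ for

$$A=\begin{pmatrix}A'&c\,\iota\\0&0\end{pmatrix},$$

where $c$ is any column and $\iota$ is the unit mass at any point $(x,y)$. The upper right block gives

$$\int f(z^{n-1},(x,y))\,A'(dz_1)\cdots A'(dz_{n-1})=0 .$$

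Multiply by $a$ on the left and by $A'(dx\times\mathbf Y)b$ on the right, and integrate over $x$. We obtain $P(y\notin\Gamma_n)=\delta$, which is part 2.

In this case, the inequality $|\Gamma_n|\le1+(|\mathbf Y|-1)\,\mathrm{unc}_n$ yields $\mathbb E\,\mathrm{unc}_n\ge\mathbf B(\delta)$. In the case of full rank, part 1 shows that the predictor is detached. This proves part 3. ∎

**Proof of Proposition 1** The columns $A(E_1)\cdots A(E_j)\mathbf 1$ span $\mathbb R^k$. Hence $\mathrm{err}^n$ is independent of the future examples if and only if it is independent of $s_n$.

Given $s_{n-1}$, the past is independent of $(z_n,s_n)$. So at each trial a detached predictor acts as a balanced randomised rule of $(s_{n-1},x_n)$. This gives the lower bound.

Conversely, apply a balanced rule at every trial. If the rule uses the previous state and that state is visible, make the first trial blind. If $\mathrm{err}^{n-1}$ is independent of $s_{n-1}$, then it is independent of $(\mathrm{err}_n,s_n)$, whose two components are independent by balance. By induction the predictor is detached. ∎

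### Kernels

A *kernel* of horizon $N$ is a family of bounded measurable real functions $K_n(e^n\mid z^n)$, $n=0,\dots,N$, with $K_0=1$ and

$$\sum_{e_n}K_n(e^n\mid z^n)=K_{n-1}(e^{n-1}\mid z^{n-1}).$$

It is *proper* if it is nonnegative. Every predictor has a proper *error kernel*, defined in the proof of Theorem 1. The error kernel of a blind predictor is $w$.

The *increments* of $K$ are $D_n:=K_n-w(e_n)K_{n-1}$. Conversely, any bounded measurable functions $D_n(e^n\mid z^n)$ with $\sum_{e_n}D_n=0$ are the increments of the kernel

$$K_n=w(e^n)+\sum_{j\le n}D_j(e^j\mid z^j)\,w(e_{j+1},\dots,e_n).\tag{2}$$

A kernel is *exact* if (1) holds for all $n$, all $e^n$ and all $k\times k$ matrices $A$ of finite signed measures. Equivalently, $A[D_n(e^n\mid\cdot)]=0$ for all of these. We put

$$\|K-K'\|:=\sup_{z^N}\sum_{e^N}|K_N-K'_N|.$$

This dominates the corresponding quantity at each $n\le N$. The *cost* of $K$ under $P$ is

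$$\mathcal L(K):=\sum_{n\le N}\mathbb E_P\sum_{e^{n-1}}\ \max_{J\subseteq\mathbf Y,\,|J|\ge2}\frac{\Bigl(\sum_{y\in J}K_n(e^{n-1}0\mid z^{n-1},(x_n,y))-K_{n-1}(e^{n-1}\mid z^{n-1})\Bigr)^+}{|J|-1}.\tag{3}$$

It satisfies

$$|\mathcal L(K)-\mathcal L(K')|\le(|\mathbf Y|+1)N\|K-K'\|.\tag{4}$$

**Lemma 2** *A predictor with error kernel $K$ has $\mathbb E_P\,\mathrm{Unc}_N\ge\mathcal L(K)$. Every proper kernel is the error kernel of a predictor that attains equality for all $P$.*

**Proof** For the inequality, multiply $|\Gamma_n\cap J|\le1+(|J|-1)\,\mathrm{unc}_n$ by $1\{\mathrm{err}^{n-1}=e^{n-1}\}$ and average over the random numbers.

Now let $K$ be proper. Given the past examples and errors and the new object, let $c_y\in[0,1]$ be the ratio of $K_n(e^{n-1}0\mid z^{n-1},(x_n,y))$ to $K_{n-1}(e^{n-1}\mid z^{n-1})$. Put

$$u:=\max_{|J|\ge2}\frac{\bigl(\sum_{y\in J}c_y-1\bigr)^+}{|J|-1}\in[0,1].$$

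Considering $J=\{y:c_y>u\}$ shows that $\sum_y(c_y-u)^+\le1-u$. Output $\{y\}$ with probability $(c_y-u)^+$. With probability $u$, output a random set that contains each $y$ with probability $\min(c_y,u)/u$. Otherwise output $\emptyset$. Then $y$ is included with probability $c_y$, and the prediction is uncertain with probability at most $u$. ∎

To *run* a proper kernel means to use this predictor. Running $w$ costs $\mathbf B(\delta)$ per trial.

Fix successively finer finite partitions of $\mathbf X$ that generate its σ-algebra. Let $\mathbf Z_r$, $r=0,1,\dots$, be the finite example space obtained by replacing each object with its cell in the $r$th partition. A source on $\mathbf Z$ induces a source on $\mathbf Z_r$ with the same states. A kernel on $\mathbf Z_r$ is also a kernel on $\mathbf Z$, and it remains exact if it was exact.

**Proposition 2** *Let $P$ be mixing and of full rank, and let $\epsilon>0$. For some $r$ and $N$ there is a proper exact kernel $K$ of horizon $N$ on $\mathbf Z_r$ with $\mathcal L(K)\le(\mathbf S^*(\delta)+\epsilon)N$.*

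We first deduce Theorem 2 from this proposition.

### Proof of Theorem 2

For each $r$ and $N$, choose a countable dense set of proper exact kernels of horizon $N$ on $\mathbf Z_r$. List all these kernels as $K^1,K^2,\dots$. Insert copies of the kernel $w$ of horizon 1 so that the horizons satisfy $N_i\le i$.

Divide time into stages, of which the $j$th has $j^4$ trials. In stage $j$, for each $i\le j$, simulate $\lfloor j^4/N_i\rfloor$ consecutive runs of $K^i$ with fresh random numbers, followed by fewer than $j$ blind trials. Let $U_{ij}$ be the fraction of uncertain predictions in this simulation. Our predictor follows the simulation $i_j$, where $i_1=1$ and, for $j>1$, $i_j$ is the least minimiser of $U_{i,j-1}$ over $i<j$.

Condition on everything that precedes a run, including the hidden state. By (1), the errors of the run have distribution $w$. So the predictor is $k$-valid.

Let $P$ be mixing and put $\lambda_i:=\mathcal L(K^i)/N_i$. Running $K^i$ repeatedly is $k$-valid, so $\lambda_i\ge\mathbf S_k(\delta)$ by Theorem 1. In fact $\inf_i\lambda_i=\mathbf S_k(\delta)$. If $P$ has full rank, this follows from Proposition 2 and (4). Otherwise it holds because $w$ is in the list.

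The fraction of uncertain predictions in one run of $K^i$ lies in $[0,1]$ and has mean $\lambda_i$. For the $a$th and $b$th runs of a stage, $a<b$, the covariance of these fractions is at most $c\rho^{b-a-1}$. Here $c$ and $\rho<1$ depend only on $T$. There are at least $j^3$ runs, so $\mathbb E(U_{ij}-\lambda_i)^2=O(j^{-3})$ uniformly in $i\le j$.

Chebyshev's inequality and the Borel–Cantelli lemma give $\max_{i\le j}|U_{ij}-\lambda_i|\to0$ almost surely. Hence $U_{i_j,j}\to\inf_i\lambda_i$. The length of a stage is asymptotically negligible compared with the total length of the earlier stages, so $\mathrm{Unc}_n/n$ has the same limit. ∎

### Independent blocks

This subsection and the next four prove Proposition 2. Fix $P$ and $\epsilon\in(0,1/4)$. Constants implied by $O(\epsilon)$ depend only on $|\mathbf Y|$.

Measurable sets can be approximated by unions of cells in the measure $\sum_{ij}A_{ij}$. So $P$ has full rank on $\mathbf Z_r$ for large $r$, and after renumbering it has full rank on $\mathbf Z_0$. Words can be padded to a common length because $\pi T=\pi$ and $T\mathbf 1=\mathbf 1$. Hence there are $\ell$ and functions

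$$h_1,\dots,h_k,\ f_1,\dots,f_k:\mathbf Z_0^\ell\to\{0,1\},\qquad f_1\equiv1,$$

such that, for $P$, the rows $\pi A[h_i]$ form a basis and so do the columns $A[f_j]\mathbf 1$.

**Lemma 3** *For arbitrarily large $L$ there are $r$ and a predictor on sequences of blocks $\omega_1,\omega_2,\dots\in\mathbf Z_r^{L+\ell}$ with the properties below. We write $R(e\mid\omega_1,\dots,\omega_a)$ for its error kernel on the first $a$ blocks.*

*(a) It is valid whenever the blocks are i.i.d.*

*(b) Let $(\pi,A)$ be a stationary $k$-state source on $\mathbf Z_r$ whose columns $A[f_j]\mathbf 1$ are linearly independent, and put $q(\omega):=\pi A_\omega\mathbf 1$. Then, for all $a\ge1$ and $e$,*

$$\sum_{\omega_1,\dots,\omega_a}q(\omega_1)\cdots q(\omega_{a-1})\,R(e\mid\omega_1,\dots,\omega_a)\,\pi A_{\omega_a}=w(e)\,\pi .$$

*(c) Let the blocks be i.i.d. with the distribution $q_P$ of a block under $P$. The expected number of uncertain predictions in the first $L$ trials of block $t$ converges, as $t\to\infty$, to a limit at most $(\mathbf S^*(\delta)+O(\epsilon))L$.*

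**Proof** *A starting kernel.* Take a detached predictor whose expected frequency of uncertain predictions is at most $\mathbf S^*(\delta)+\epsilon$. Repeat it many times, after $\ell$ initial blind trials. The result is detached, because the errors of each repetition are independent of all later examples and $P$ is stationary. Let $L$ be the total number of trials.

Each prediction takes finitely many values. It therefore agrees, with probability tending to 1 as $r\to\infty$, with a function of the random numbers and the $\mathbf Z_r$-quantised inputs. Make this replacement. In addition, with probability ε, act blindly throughout.

For large $r$, the resulting kernel $K$ on $\mathbf Z_r$ satisfies

$$K\ge\epsilon w,\qquad D_1=\dots=D_\ell=0,\qquad \mathcal L(K)\le(\mathbf S^*(\delta)+O(\epsilon))L.$$

For any distribution $q$ on $\mathbf Z_r^{L+\ell}$ and $\ell<n\le L$, define a row and a matrix by

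$$d_{e^n}(q)_j:=\mathbb E_q\,D_n(e^n\mid z^n)\,f_j(z_{n+1},\dots,z_{n+\ell}),$$

$$H_n(q)_{ij}:=\mathbb E_q\,h_i(z_{n-\ell+1},\dots,z_n)\,f_j(z_{n+1},\dots,z_{n+\ell}).$$

By detachment, $d_{e^n}(q_P)\to0$ as $r\to\infty$. The matrix $H_n(q_P)=(\pi A[h_i]A[f_j]\mathbf 1)_{ij}$ is invertible and does not depend on $r$.

*A polynomial family.* Put $\Theta(q):=\prod_n\det H_n(q)$, and let $h$ be the column of the $h_i$. Where $\Theta(q)\ne0$, let $\hat K^q$ be the kernel with increments

$$\hat D^q_n:=D_n-d_{e^n}(q)\,H_n(q)^{-1}\,h(z_{n-\ell+1},\dots,z_n)$$

for $n>\ell$, and zero increments for $n\le\ell$. These functions sum to zero over $e_n$, and

$$\mathbb E_q\,\hat D^q_n(e^n\mid z^n)\,f_j(z_{n+1},\dots,z_{n+\ell})=0\qquad\text{for all }n,e^n,j.\tag{5}$$

Fix $r$ so large that $\hat K^{q_P}$ is strictly positive and within ε of $K$.

Let $\chi$ be a continuous $[0,1]$-valued function on the simplex of all $q$, with $\chi(q_P)=1$. Choose its support inside the relatively open set where $\Theta\ne0$ and $\hat K^q$ is strictly positive. Then $w+\chi(q)(\hat K^q-w)$ is continuous and strictly positive on the whole simplex.

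The map $q\mapsto\Theta(q)(\hat K^q-w)$ is polynomial. Approximate $\chi/\Theta$, extended by zero, uniformly by a polynomial $c$, and set

$$K^q:=w+c(q)\,\Theta(q)\,(\hat K^q-w).$$

If the approximation is close enough, $K^q$ is strictly positive for every $q$ and $\|K^{q_P}-K\|\le2\epsilon$. The increments $D^q_n$ of $K^q$ satisfy (5) on the dense set where $\Theta\ne0$, and hence for every $q$.

*The predictor.* Let $B$ be a bag of $m$ blocks, with $m$ at least the degree of $K^q$. Replace each monomial in $q$ by its unbiased estimate from $B$, which is a ratio of falling factorials. This gives a kernel $K[B]$ with $\mathbb E_qK[B]=K^q$.

Uniformly in $B$, the kernel $K[B]$ is within $O(1/m)$ of $K^{\hat q}$, where $\hat q$ is the empirical distribution of $B$. So $K[B]$ is proper when $m\ge m_0$, for some $m_0$. On the first $L$ trials of each block $t>m_0$, run $K[B_{t-1}]$, where $B_{t-1}$ is the bag of the earlier blocks. Act blindly at all other trials. Property (c) follows from the law of large numbers and (4).

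We prove (a) by induction. Suppose that the errors on the first $t-1$ blocks have distribution $w$ for every $q$. The bag $B_{t-1}$ is a complete sufficient statistic, so these errors are independent of it by Basu's theorem [3]. Given these errors and $\omega_t$, the errors on the first $L$ trials of block $t>m_0$ therefore have distribution

$$\mathbb E_qK[B_{t-1}](\cdot\mid\omega_t)=K^q(\cdot\mid\omega_t).$$

Its average over $\omega_t$ is $w$, by (2) and (5) with $j=1$. This proves (a).

For (b), the case $a\le m_0$ is immediate. For $a>m_0$, the same independence reduces the claim to $\pi A[K^q_L(e^L\mid\cdot)]=w(e^L)\pi$. By (5), the row $\pi A[D^q_n(e^n\mid\cdot)]$ annihilates all the columns $A[f_j]\mathbf 1$, so it is zero. Now apply (2). ∎

### Regeneration with signed weights

We will produce independent blocks by a variant of the splitting technique [1, 13]. The splitting probabilities depend on the unknown source, so we need to obtain them from the data without learning anything about the state.

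Let $\theta=(A_z)_{z\in\mathbf Z_0}$ range over all tuples of real $k\times k$ matrices, and let $\theta_P$ be the tuple of $P$. Let $\mathcal A$ be the algebra of matrix-valued functions of θ that are real linear combinations of the products $A_u$, including the empty product $I$. A *trace polynomial* is a scalar polynomial in the functions $\mathrm{tr}\,A_u$.

At $\theta_P$, as $g\to\infty$,

$$A[f_j]\,T^{g-2\ell}A[h_i]\to(A[f_j]\mathbf 1)(\pi A[h_i]),\tag{6}$$

and these $k^2$ limits form a basis of the space of matrices. So, for large $g$, the matrices $A_u(\theta_P)$ with $u\in\mathbf Z_0^g$ span that space.

The next lemma uses the standard trace-absorption argument from the theory of central polynomials, which goes back to Razmyslov (see [15]).

**Lemma 4** *There is a trace polynomial $\Delta$ with $\Delta(\theta_P)=1$ such that $\Delta\psi I\in\mathcal A$ for every trace polynomial $\psi$.*

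**Proof** Let $\mathcal I\subseteq\mathcal A$ be the linear span of the values of the Capelli polynomial

$$\mathrm{Cap}:=\sum_{\rho}\mathrm{sgn}(\rho)\,Y_0X_{\rho(1)}Y_1X_{\rho(2)}\cdots X_{\rho(k^2)}Y_{k^2}$$

with arguments in $\mathcal A$. The sum is over the permutations of $\{1,\dots,k^2\}$. The space $\mathcal I$ is a two-sided ideal.

The polynomial is multilinear and alternating in $k^2$ arguments $X_a$ taken from a space of dimension $k^2$. Replacing $X_a$ by $WX_a$ and summing over $a$ therefore multiplies it by the trace of the map $X\mapsto WX$, which is $k\,\mathrm{tr}\,W$. Hence $\mathcal I$ is closed under multiplication by trace polynomials.

The polynomial Cap does not vanish identically on $k\times k$ matrices. Indeed, let $X_a=E_{i_aj_a}$ list all the matrix units, and take $Y_0=E_{1i_1}$, $Y_a=E_{j_ai_{a+1}}$ for $0<a<k^2$, and $Y_{k^2}=E_{j_{k^2}1}$. Only the identity permutation contributes, and the value is $E_{11}$.

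Every matrix is the value at $\theta_P$ of an element of $\mathcal A$. So the values of $\mathcal I$ at $\theta_P$ form a nonzero two-sided ideal of the full matrix algebra, and some $H\in\mathcal I$ has $H(\theta_P)=I$.

Put $\Delta:=\det H$. By Newton's identities, the coefficients of the characteristic polynomial of $H$ are trace polynomials. By the Cayley–Hamilton theorem, $\Delta I$ is a combination of $H,\dots,H^k$ with such coefficients. Hence $\Delta\psi I\in\mathcal I$. ∎

**Lemma 5** *There are $g$, a function $G:\mathbf Z_0^g\to[\epsilon,1-\epsilon]$, and polynomials $\gamma(\theta)$ and $\varphi_u(\theta)$, $u\in\mathbf Z_0^g$, such that*

$$\varphi_uI\in\mathcal A,\qquad \varphi_u(\theta_P)=0,\qquad \gamma(\theta_P)=1-2\epsilon,$$

*and every stationary $k$-state source satisfies*

$$\sum_u\bigl(G(u)+\epsilon\varphi_u(\theta)\bigr)A_u=\gamma(\theta)\,\mathbf 1\pi.\tag{7}$$

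**Proof** At $\theta_P$ we have $T^g\to\mathbf 1\pi$. For large $g$, the difference $\mathbf 1\pi-T^g$ is thus a combination of the left-hand sides of (6) with arbitrarily small coefficients. So there is a function $G$, uniformly within ε of $1-2\epsilon$, with $A[G]=(1-2\epsilon)\mathbf 1\pi$ at $\theta_P$.

Choose words $u_1,\dots,u_{k^2}\in\mathbf Z_0^g$ whose matrices form a basis at $\theta_P$, and put $\Phi_{ab}(\theta):=\mathrm{tr}(A_{u_a}A_{u_b})$. The trace form is nondegenerate, so $\det\Phi(\theta_P)\ne0$. For any matrix $X$,

$$\det\Phi\cdot X=\sum_{a,b}(\mathrm{adj}\,\Phi)_{ab}\,\mathrm{tr}(A_{u_b}X)\,A_{u_a}.\tag{8}$$

This holds by Cramer's rule when $\det\Phi\neq0$, and hence for all θ.

Let $\Omega(\theta):=\mathrm{adj}(I-T)$. By the Cayley–Hamilton theorem, it is a polynomial in $T$ whose coefficients are trace polynomials. For a stationary source, $\Omega=(\mathrm{tr}\,\Omega)\mathbf 1\pi$. Indeed, if $I-T$ has rank $k-1$, the columns of Ω are multiples of $\mathbf 1$ and its rows are multiples of π, and if the rank is smaller then $\Omega=0$. Also $\mathrm{tr}\,\Omega(\theta_P)\ne0$, since the rank at $\theta_P$ is $k-1$.

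Define

$$X(\theta):=\frac{(1-2\epsilon)\,\Omega(\theta)}{\mathrm{tr}\,\Omega(\theta_P)}-A[G],$$

$$G_\theta(u):=\frac{\Delta(\theta)}{\det\Phi(\theta_P)}\Bigl(G(u)\det\Phi+\sum_{a:\,u_a=u}\sum_b(\mathrm{adj}\,\Phi)_{ab}\,\mathrm{tr}(A_{u_b}X)\Bigr).$$

Then $X(\theta_P)=0$, so $G_{\theta_P}=G$. By Lemma 4, $G_\theta(u)I\in\mathcal A$. By (8), every stationary source satisfies $\sum_uG_\theta(u)A_u=\gamma(\theta)\mathbf 1\pi$ with

$$\gamma(\theta):=(1-2\epsilon)\,\Delta(\theta)\,\frac{\det\Phi(\theta)\;\mathrm{tr}\,\Omega(\theta)}{\det\Phi(\theta_P)\;\mathrm{tr}\,\Omega(\theta_P)}.$$

Take $\varphi_u:=(G_\theta(u)-G(u))/\epsilon$. ∎

### Coins

Write $\varphi_uI$ as a linear combination of products, multiply by π on the left, and pad the words using $\pi T=\pi$. We obtain a length $\ell'$ and functions $c_u:\mathbf Z_0^{\ell'}\to\mathbb R$ such that

$$\pi A[c_u]=\varphi_u(\theta)\,\pi$$

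for every stationary $k$-state source. Fix $\alpha\in(0,1)$ with $\alpha|c_u|\le1$ for all $u$.

To *toss a $u$-coin*, read the next $\ell'$ examples as a word $v\in\mathbf Z_0^{\ell'}$ and draw a sign $\xi=\pm1$ with mean $\alpha c_u(v)$. We have

$$\pi A\Bigl[\frac{1+\xi\alpha c_u}2\Bigr]=\frac{1+\xi\alpha\varphi_u(\theta)}2\,\pi .\tag{9}$$

So, under a stationary source, successive coins are independent, and a $u$-coin has mean $\alpha\varphi_u(\theta)$. The coins are also jointly independent of the state reached after the last toss.

We need signs with mean $\varphi_u$ rather than $\alpha\varphi_u$, at a bounded cost per sign. This resembles the Bernoulli factory problem [9, 11], but $\varphi_u$ may lie outside $[-1,1]$. We use an unbiased signed formula and show that it is usually nonnegative. The use of real roots below is related to the representation of the hypergeometric distribution as a sum of independent Bernoulli variables [16].

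For an urn of $m$ signs, let $\xi_1,\xi_2,\dots$ be drawn without replacement, and define

$$\mu(\sigma):=\mathbb E\prod_{t=1}^M\frac{1+\sigma_t\xi_t/\alpha}2,\qquad\sigma\in\{\pm1\}^M.\tag{10}$$

For every urn, $\sum_\sigma\mu(\sigma)=1$ and $\sum_\sigma|\mu(\sigma)|\le\alpha^{-M}$.

**Lemma 6** *If the mean $b$ of the urn satisfies $|b|\le\alpha/2$, and $M\le\alpha^2m/24$, then $\mu\ge0$.*

**Proof** Put $p_j(x):=\mathbb E\prod_{t\le j}(x-\xi_t)$. By exchangeability, $p_{j-1}=p_j'/j$. All roots of $p_m$ are $\pm1$. By Rolle's theorem, the roots $a_1,\dots,a_M$ of $p_M$ are real and lie in $[-1,1]$.

Comparing coefficients shows that each product of distinct coordinates has the same expectation for $(\xi_1,\dots,\xi_M)$ as for a random permutation of $(a_1,\dots,a_M)$. So we may use the latter vector in (10), and it suffices to prove $|a_t|\le\alpha$.

The conditional mean of $\xi_{j+1}$ given the earlier draws is $(mb-\sum_{t\le j}\xi_t)/(m-j)$. For a sign ξ we have $\xi(x-\xi)=-x(x-\xi)-(1-x^2)$. Together these give

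$$(m-j)\,p_{j+1}=\bigl(m(x-b)-2jx\bigr)p_j-j(1-x^2)\,p_{j-1}.$$

Let $x\in[\alpha,1]$. Then $p_1\ge\frac\alpha4p_0>0$. If $p_j\ge\frac\alpha4p_{j-1}>0$ and $j<M$, the right-hand side is at least

$$\Bigl(\frac{m\alpha}2-\frac{6M}\alpha\Bigr)p_j\ge\frac{m\alpha}4\,p_j,$$

so $p_{j+1}\ge\frac\alpha4p_j$. Thus $p_M$ has no root in $[\alpha,1]$. By symmetry it has none in $[-1,-\alpha]$. ∎

### An almost exact predictor

Put $\kappa:=|\mathbf Z_0|^g$. Choose an integer $C\ge24/\alpha^2$ such that

$$4\kappa\,\alpha^{-\kappa M}\exp(-CM\alpha^2/128)\le\exp(-M)\qquad\text{for all }M\ge1.$$

None of $g,\ell,\ell',\kappa,C$ depends on the block length. We may therefore apply Lemma 3 with

$$L\ge(2\kappa C\ell'+g+\ell)/\epsilon,\tag{11}$$

which also fixes $r$. From now on only $M$ varies. Put $m:=CM$ and $N:=2\kappa m\ell'+M(g+L+\ell)$. Consider the following predictor for $N$ trials.

1. For each $u\in\mathbf Z_0^g$, toss $2m$ $u$-coins and split them uniformly at random into a *test half* and a *working half*. The test is *passed* if every test half has mean at most $\alpha/4$ in absolute value. There is a *mismatch* if the test is passed but some working half has mean exceeding $\alpha/2$ in absolute value.
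2. If the test is failed or there is a mismatch, act blindly to the end. Otherwise, independently for each $u$, draw signs $\sigma_{u,1},\dots,\sigma_{u,M}$ from (10), with the working half as the urn. Lemma 6 makes this possible.
3. Play $M$ rounds. Round $t$ consists of a *gap* of $g$ examples, read as a word $u\in\mathbf Z_0^g$, followed by a block of $L+\ell$ examples. After the gap, declare the round *active* with probability $G(u)+\epsilon\sigma_{u,t}\in[0,1]$. Apply the predictor of Lemma 3 to the sequence of active blocks.

All predictions outside active blocks are blind. Let $K$ be the error kernel of this predictor.

Define $\tilde K$ in the same way, except in the case of a mismatch. In that case, instead of acting blindly, average the error kernels of step 3 over σ with the signed weights (10). The weights sum to one and are determined before step 3 begins, so $\tilde K$ is a kernel. It need not be proper.

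*The two kernels are close.* In a mismatch, the mean of some working half differs from the mean of its $2m$ coins by more than $\alpha/8$. Whatever the values of the coins, this has probability at most $2\kappa\exp(-m\alpha^2/128)$ over the random splits, by Hoeffding's inequality for sampling without replacement [8]. Hence

$$\|K-\tilde K\|\le2\kappa\exp(-m\alpha^2/128)\,(1+\alpha^{-\kappa M})\le\exp(-M).\tag{12}$$

*The kernel $\tilde K$ is exact.* Take a stationary $k$-state source on $\mathbf Z_r$ whose columns $A[f_j]\mathbf 1$ are linearly independent. We claim that

$$\pi A[\tilde K_N(e\mid\cdot)]=w(e)\,\pi.\tag{13}$$

By (9), step 3 starts from a state that has distribution π and is independent of the coins. The failed test contributes its probability times $w(e)\pi$.

Suppose the test is passed. The working coins are independent of this event. Averaging (10) over them gives the product weights $\prod_{u,t}(1+\sigma_{u,t}\varphi_u)/2$. Summing over σ then replaces each activation probability by $G(u)+\epsilon\varphi_u$.

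By (7), the gap of an active round now contributes the matrix $\gamma\mathbf 1\pi$. A whole inactive round contributes

$$W:=(T^g-\gamma\mathbf 1\pi)\,T^{L+\ell},\qquad\text{where}\quad \pi W=(1-\gamma)\pi,\quad W\mathbf 1=(1-\gamma)\mathbf 1.$$

Suppose the active rounds are $t_1<\dots<t_a$, with $a\ge1$ and blocks $\omega_1,\dots,\omega_a$. The product of π with the matrices of all the rounds is

$$\gamma^a(1-\gamma)^{t_a-a}\,q(\omega_1)\cdots q(\omega_{a-1})\,\pi A_{\omega_a}W^{M-t_a}.\tag{14}$$

Multiply by $R$ and by the probabilities of the blind errors, and sum over the blocks. By Lemma 3(b), the result is $\gamma^a(1-\gamma)^{M-a}w(e)\pi$. The same expression holds when no round is active. Summing over all sets of active rounds proves (13).

The determinant of the columns $A[f_j]\mathbf 1$ is a polynomial in $A$ that is nonzero at $P$. So it has finitely many zeros on the segment joining the matrices of any source to those of $P$. By continuity, (13) holds for every stationary source with positive $T$.

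Lemma 1 now gives (1) for $\tilde K$ at $n=N$, for all tuples of matrices. Summing over $e_{n+1},\dots,e_N$ gives $A[\tilde K_n(e^n\mid\cdot)]\,T^{N-n}=w(e^n)T^N$. Since $T$ is invertible on a dense set of tuples, (1) holds for every $n$.

*The cost of $K$.* Under $P$ we have $\varphi_u=0$. The coins are fair, and the test is passed with probability tending to 1 as $M\to\infty$. As in (12), using the signed weights in the case of a mismatch changes the expected number of uncertain predictions by at most $N\exp(-M)$.

After this change, multiply (14) by $\mathbf 1$. It shows that, given a passed test, the rounds are active independently with probability $1-2\epsilon$, and the active blocks are i.i.d. with distribution $q_P$. Count all trials in step 1, in gaps, in inactive blocks and among the last $\ell$ of each block as uncertain. By (11), Lemma 3(c) and Lemma 2,

$$\mathcal L(K)\le(\mathbf S^*(\delta)+O(\epsilon))N\qquad\text{for all large }M.\tag{15}$$

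### Removing the negative probabilities

We now have a proper kernel $K$ and an exact kernel $\tilde K$ that are exponentially close. It remains to find a kernel that is both proper and exact.

Let $\mathcal V_n$ be the span of the functions $z^n\mapsto(A_{z^n})_{ij}$ on $\mathbf Z_r^n$, over all $i,j$ and all tuples of matrices. Exactness means that each $D_n(e^n\mid\cdot)$ is orthogonal to $\mathcal V_n$. Expanding $(A_{z^n})_{ij}$ into monomials in the $k^2|\mathbf Z_r|$ matrix entries shows that

$$\dim\mathcal V_n\le d:=k^2(N+1)^{k^2|\mathbf Z_r|}.$$

Auerbach's lemma [10] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\mathcal V_n$ with the $\ell_1$ norm, and extend the functionals by the Hahn–Banach theorem. We obtain a basis $v_i$ of $\mathcal V_n$ and functions $v_i^*$ with

$$\|v_i\|_1=\|v^*_i\|_\infty=1,\qquad\langle v_i,v_j^*\rangle=1\{i=j\}.$$

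Put $\Pi f:=\sum_i\langle v_i,f\rangle v_i^*$. Then $f-\Pi f$ is orthogonal to $\mathcal V_n$.

Let $D_n$ and $\tilde D_n$ be the increments of $K$ and $\tilde K$. We have $\Pi\tilde D_n=0$. By (12), $\sum_{e^n}|D_n-\tilde D_n|\le2\exp(-M)$ at every $z^n$. Therefore

$$\sum_{e^n}\|\Pi D_n(e^n\mid\cdot)\|_\infty\le\sum_i\sum_{z^n}|v_i(z^n)|\sum_{e^n}|D_n-\tilde D_n|\le2d\exp(-M).\tag{16}$$

Define

$$b_n(e^{n-1}):=\frac{\sum_{e_n}\|\Pi D_n(e^n\mid\cdot)\|_\infty}{\delta(1-\delta)\,w(e^{n-1})},$$

so that $|\Pi D_n|\le b_n\,w(e^n)$. Call $e^{n-1}$ *live* if $b_1+\dots+b_n\le\epsilon$, and *dead* otherwise. Prefixes of live words are live. By (16) and Markov's inequality, the dead words of any given length have total $w$-probability at most

$$\eta:=\frac{2Nd\exp(-M)}{\epsilon\,\delta(1-\delta)}.$$

Since $N$ is proportional to $M$, we have $\eta\to0$ as $M\to\infty$.

Let $K'$ be the kernel with increments

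$$D'_n:=\begin{cases}(1-\epsilon)(D_n-\Pi D_n)&\text{if $e^{n-1}$ is live,}\\0&\text{if $e^{n-1}$ is dead.}\end{cases}$$

These functions sum to zero over $e_n$ and are orthogonal to $\mathcal V_n$. So $K'$ is an exact kernel. For live $e^{n-1}$, formula (2) gives

$$(1-\epsilon)K_n\le K'_n\le(1-\epsilon)K_n+2\epsilon\,w(e^n).\tag{17}$$

For dead $e^{n-1}$, we have $K_n'=w(e_n)K'_{n-1}$. Hence $K'$ is proper.

Finally, compare the costs (3) at trial $n$. By (17), the sum of $|K_n'-K_n|$ over all $e^n$ with live $e^{n-1}$ is at most $3\epsilon$ at every $z^n$. The same bound follows for the sum of $|K'_{n-1}-K_{n-1}|$ over live $e^{n-1}$. So the live terms increase the cost by at most $3\epsilon(|\mathbf Y|+1)$.

Each dead term is at most $K'_{n-1}(e^{n-1}\mid z^{n-1})$, whose expectation under $P$ is $w(e^{n-1})$. The dead terms therefore contribute at most η. Together with (15), this gives

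$$\mathcal L(K')\le(\mathbf S^*(\delta)+O(\epsilon))N$$

for large $M$. As ε was arbitrary, Proposition 2 is proved, and with it Theorem 2. ∎

### Proof of Theorem 3

We repeat the proof of Proposition 2 with three changes.

First, in Lemma 3, start from a predictor with a long horizon that is valid under $P$ and whose expected frequency of uncertain predictions is at most $\mathbf S^\circ(\delta)+\epsilon$. Precede it by $\ell$ blind trials, but do not repeat it. Quantise and mix as before, and put

$$\hat D_n^q:=D_n-\mathbb E_qD_n,\qquad\Theta:=1.$$

Validity under $P$ gives $\mathbb E_{q_P}D_n\to0$ as $r\to\infty$, and (5) holds for $j=1$. These are the only facts about $\hat K^q$ needed for (a) and (c). So both properties hold, with $\mathbf S^\circ$ in place of $\mathbf S^*$.

Second, multiply (14) by $\mathbf 1$ on the right. It becomes

$$\gamma^a(1-\gamma)^{M-a}q(\omega_1)\cdots q(\omega_a).$$

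Using Lemma 3(a) in place of Lemma 3(b), we obtain $\pi A[\tilde K_N(e\mid\cdot)]\mathbf 1=w(e)$ for every stationary $k$-state source. Summing over the later errors gives the same identity at each $n\le N$. Thus the increments of $\tilde K$ are orthogonal to the subspace of $\mathcal V_n$ spanned by the stationary distributions $z^n\mapsto\pi A_{z^n}\mathbf 1$.

Third, remove the negative probabilities using this subspace in place of $\mathcal V_n$. It has dimension at most $d$ and contains the distribution of $z^n$ under $P$, so all the estimates remain true.

For every large $M$ we obtain a proper kernel that is valid under all stationary sources with at most $k$ states and has cost at most $(\mathbf S^\circ(\delta)+O(\epsilon))N$. The horizons obtained form an arithmetic progression. Adding a bounded number of blind trials covers every sufficiently large $N$. ∎
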